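# Arbitrary Order for Bang-Bang Control under a Measure Condition and for Nondegenerate Planar Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear-quadratic elliptic control problems with box constraints, smooth data and a regularization parameter $\alpha\in[0,1]$ are considered on smooth domains. For $\alpha=0$ the control jumps across an unknown set, which limits the order of finite element methods. We analyse a descent method whose iterates are piecewise polynomial on semialgebraic sets. Its error is bounded by the local approximation error of nonlinear families of controls. In two cases it follows that accuracy $\varepsilon$ can be reached with $O(\varepsilon^{-\eta})$ real arithmetic operations and data evaluations, for every $\eta>0$.

The first case is $L^2$ tracking in dimension $d\le3$, uniformly in $\alpha$, provided that the unregularized adjoint state satisfies $|\{|\lambda_0|\le t\}|=O(t^\kappa)$ for every $\kappa<1$. The second is the planar obstacle problem for the Laplacian, with an obstacle $\psi$ that is negative on the boundary and satisfies $\Delta\psi<0$ where $\psi\ge0$. In this case nothing is assumed about the free boundary.

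**AMS MSC 2020:** 49M25, 65K15, 65Y20, 35R35

**Keywords:** optimal control, bang-bang control, obstacle problem, numerical integration, complexity

## 1 Introduction

Solutions of control constrained elliptic problems are generally nonsmooth even when all data are smooth. The control has a kink at the boundary of the active set, and the kink steepens into a jump as the regularization parameter $\alpha$ tends to zero. The jump set is unknown and need not be a manifold. Raising the polynomial degree on a given mesh therefore soon stops paying off.

Hinze [13] obtained order $h^2$ by discretizing only the state and the adjoint state. Weiser, Gänzler and Schiela [26] combined this elimination of the control with an interior point method in function space. They treated linear and quadratic elements, and found that much of the work moves into the numerical integration of the control. Their estimates degenerate as $\alpha\to0$, although their second example, with $\alpha=10^{-12}$, is almost bang-bang. This raises the question of how coarse the mesh can be in that limit when all work, including integration, is counted.

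For $\alpha=0$, Deckelnick and Hinze [9] proved orders up to two, apart from logarithms, under a bound $|\{|\lambda_0|\le t\}|\le Ct^\kappa$ on the adjoint state; see also [24]. If the state is tracked in the energy norm and the control is bounded on one side, the problem is the dual of an obstacle problem. There the classical estimate for quadratic elements stops short of order $3/2$ [4]. Exponential convergence of $hp$ methods is known for regularized boundary control in the plane [25], where the kinks are isolated points. Recent high order discretizations and robust solvers can be found in [16, 17]. We know of no earlier proof of a cost bound below every power of $1/\varepsilon$ for these problems when the control jumps across a possibly singular curve or surface.

We prove such bounds for smooth data on smooth domains.

* For the model problem of [26], accuracy $\varepsilon$ costs $O(\varepsilon^{-\eta})$ operations for every $\eta>0$, uniformly in $\alpha\in[0,1]$, if the measure condition holds for every $\kappa<1$ (Theorem 5.1). Switching curves may cross each other or meet the boundary.
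* The same bound holds for the planar obstacle problem for the Laplacian, if $\psi<0$ on $\partial\Omega$ and $\Delta\psi<0$ on $\{\psi\ge0\}$ (Theorem 5.4). These are conditions on the data alone. They allow cusps and infinitely many contact components [21], and the constants do not depend on the shape of the contact set.

Both results follow from Theorem 4.7, which holds for all $\alpha\in[0,1]$ without any structural assumption. It plays the role of Céa's lemma for nonlinear trial families. If the optimal control is close, on each patch of a grid of width $h$, to a family with finitely many parameters, then a comparably good control can be computed. The power of $1/h$ in the cost does not depend on the number of parameters.

As in [26], the iteration is formulated in function space, and the mesh does not resolve the active set. The barrier homotopy is replaced by local global-minimization problems. The results concern asymptotic complexity: the constants grow very quickly as $\eta\to0$, and no practical efficiency is claimed.

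Several ingredients are classical. The descent method combines an Ewald-type splitting, conditional gradient steps [3], relaxed greedy approximation [14], partitions of unity [15], and the convergence argument for constrained Schwarz methods [23, 18]. The integration scheme uses semialgebraic decompositions [1, 8], and is close in spirit to the parametrization theorems of [27, 2]. The description of planar contact sets is a quantitative form of results of Sakai [20] and of Gustafsson and Putinar [12].

Section 2 introduces the problem and the representation of controls. The descent method is analysed in Section 3 and discretized in Section 4. Section 5 contains the two applications.

## 2 Representation of controls

Let $I=[0,1]$ and $d\le3$. Let $\Omega=\{x\in I^d:\rho(x)>0\}$ have its closure in the open cube, where $\rho\in C^\infty(I^d)$ and $\nabla\rho\ne0$ on $\{\rho=0\}$. Let $Ly=-\operatorname{div}(a\nabla y)+by$, with $a,b$ smooth on $I^d$, $a$ symmetric positive definite, and $b\ge0$. We write $S$ for the inverse of $L$ with homogeneous Dirichlet conditions. The model problem is

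$$\min_{y\in H_0^1,\;u\in L^2}\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\quad\text{subject to}\quad Ly=u,\quad -1\le u\le1,\tag{1}$$

with $y_d\in C^\infty(I^d)$ and $\alpha\in[0,1]$. More generally, we consider

$$\min_{u\in U}\ J(u)=\tfrac12\langle(K+\alpha)u,u\rangle-\langle g,u\rangle,\qquad K=S^r,\quad r\in\{1,2\}.\tag{2}$$

Here $U=\{u\in L^2(\Omega):u_-\le u\le u_+\}$ with constants $u_-\le0\le u_+$, and $g=g_0+Sg_1$ with $g_0,g_1\in C^\infty(I^d)$. Problem (1) is the case $r=2$, $g=Sy_d$. Since $K$ is injective, (2) has a unique solution $u^*$, and

$$J(u)-J(u^*)\ge\tfrac12\langle(K+\alpha)(u-u^*),u-u^*\rangle\qquad(u\in U).\tag{3}$$

The kernel $k_t(x,y)$ of $e^{-tL}$ is symmetric and nonnegative, with $\int k_t\,dy\le1$. It satisfies

$$|\partial_x^\beta k_t(x,y)|\le C_\beta\,t^{-(d+|\beta|)/2}\exp\big(-ct-c|x-y|^2/t\big)\qquad(x,y\in\Omega,\ t>0).\tag{4}$$

See [10] for $t\le1$; for larger $t$, use the spectral gap. Nearby points of $\Omega$ can be joined in $\Omega$ by a path of comparable length, so the usual bound for the Taylor remainder holds up to the boundary.

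**Cost and constants.** We count arithmetic operations and comparisons of real numbers, and point evaluations of $a,b,\rho,g_0,g_1$. All statements are made for sufficiently small $\varepsilon$, and $\ell=\lceil\log_2(1/\varepsilon)\rceil$. Powers of $\varepsilon$ used by an algorithm are rounded to powers of two. A quantity is *moderate* if its modulus is at most $\varepsilon^{-D}$ for a constant $D$.

Constants, including $D$ and the threshold for $\varepsilon$, may depend on the data and on previously fixed exponents and dimensions. They never depend on $\varepsilon$, $\alpha$, a patch index or an iteration counter.

**Definition 2.1.** A subset of $I^n$ has *bounded format* if it is a Boolean combination of sign conditions on a bounded number of polynomials of bounded degree. An *atom* is a function $P1_X$, where $X$ has bounded format and $P$ is a polynomial of bounded degree with moderate coefficients. A *list* is a sum of a moderate number of atoms. This number is its *length*.

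Sums and products of lists are lists. We use three standard facts.

* A first order formula of bounded length, in polynomials of bounded degree, can be replaced by a quantifier-free formula of bounded format in $O(1)$ operations. This is the Tarski–Seidenberg theorem [1], applied once with the coefficients as free variables.
* If $|f^{(j)}|\ge1$ on an interval, with $j\ge1$, then $|\{|f|\le t\}|\le C_jt^{1/j}$ there [7].
* If $Q$ has degree at most $D$ and a coefficient of modulus one, then [5]

$$|\{x\in I^n:|Q(x)|\le t\}|\le Ct^{1/D}.\tag{5}$$

The next lemma is known [8]. We recall the proof because it matters that the exponent does not depend on the degree.

**Lemma 2.2.** *Given $M$ polynomials of bounded degree, one can partition $I^n$ into sets of bounded format on which all their signs are constant and known. This takes $O(M^{c_n})$ operations, where $c_n$ depends only on $n$.*

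*Proof.* The case $n=0$ is trivial. Write the variables as $(x,t)$. The levels over $x$ are $0$, $1$, and the roots in $(0,1)$ of those $Q(x,\cdot)$ that do not vanish identically. Label a root by its polynomial and its index.

Consider the existence of a labelled level, the order of two labelled levels, and the sign of a polynomial at the mean of two labelled levels. These are $O(M^3)$ formulas of bounded length. Eliminate their quantifiers and apply the induction hypothesis to the resulting polynomials in $x$. Cut the cylinder over each base set at its levels. Every piece is described by the base set and at most two labels, and so has bounded format. ∎

After enlarging $c_n$, a list of length $M$ can thus be rewritten with disjoint sets in $O(M^{c_n})$ operations. It can then be truncated exactly at given upper and lower bounds.

## 3 A descent method

Fix $\theta\in(0,1)$ and let $h\asymp\varepsilon^\theta$. Let $\varphi_i$ be the tensor product quadratic B-splines on the grid $h\mathbb Z^d$ that do not vanish on $I^d$. They form a nonnegative partition of unity with $O(h^{-d})$ members. Their supports, called *patches*, are cubes of side $3h$. Put $\Omega_i=\Omega\cap\operatorname{supp}\varphi_i$.

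From $K=\int_0^\infty t^{r-1}e^{-tL}dt$ we split off the short range part, and define

$$N_h=\int_0^{h^2}t^{r-1}e^{-tL}\,dt,\qquad \|v\|_h^2=\langle(N_h+\alpha)v,v\rangle .$$

For given $v$ and $z$, the local functionals are

$$\Phi_i(w)=\big\langle(N_h+\alpha)v+z,\ \varphi_i(w-v)\big\rangle+\frac1{2\ell}\|\varphi_i(w-v)\|_h^2 .\tag{6}$$

**Algorithm 3.1.** Set $u=0$ and $\tau=h^{2r}/\ell$. Repeat the following steps $\ell^3h^{-2r}$ times.

1. Set $z=(K-N_h)u-g$ and $v=0$.
2. Perform $\ell^4$ sweeps. In each sweep, select $w_i\in U$ for all $i$ so as to make $\Phi_i(w_i)$ small, and replace $v$ by $(1-\ell^{-2})v+\ell^{-2}\sum_i\varphi_iw_i$.
3. Replace $u$ by $(1-\tau)u+\tau v$.

All iterates lie in $U$. The outer iterate $u$ becomes complicated, but the sweeps see it only through the smooth function $z$. The inner iterate $v$ is restarted each time and stays simple on every patch.

**Lemma 3.2.** *There is a constant $C_0$ such that, for all $v\in L^2(\Omega)$ and all $v_i\in L^2(\Omega)$ vanishing outside $\Omega_i$,*

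$$\|v\|_h^2\le\langle(K+\alpha)v,v\rangle\le C_0h^{-2r}\|v\|_h^2,\tag{7}$$

$$\sum_i\|\varphi_iv\|_h^2\le C_0\|v\|_h^2,\qquad\Big\|\sum_iv_i\Big\|_h^2\le C_0\sum_i\|v_i\|_h^2.\tag{8}$$

*Proof.* The inequalities are clear for the terms containing $\alpha$, so let $\alpha=0$. For an eigenvalue $\mu$ of $L$,

$$\int_0^{h^2}t^{r-1}e^{-t\mu}dt\asymp(\mu+h^{-2})^{-r}.$$

The left side is at most $\mu^{-r}$, and $\mu$ is bounded away from zero. This proves (7).

The same equivalence and $H^2$ regularity show that $\|\cdot\|_h$ is equivalent, uniformly in $h$, to the dual of the norm

$$\|w\|_*^2=\sum_{j\le r}h^{2(j-r)}|w|_{H^j}^2\qquad\text{on }H^r\cap H_0^1 .$$

Choose smooth cutoffs $\chi_i$ at scale $h$, equal to one on the patches and with bounded overlap. The product rule gives

$$\Big\|\sum\varphi_iw_i\Big\|_*^2\le C\sum\|w_i\|_*^2,\qquad\sum\|\chi_iw\|_*^2\le C\|w\|_*^2 .$$

Now (8) follows by duality from $\sum\langle\varphi_iv,w_i\rangle=\langle v,\sum\varphi_iw_i\rangle$ and $\langle\sum v_i,w\rangle=\sum\langle v_i,\chi_iw\rangle$. ∎

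The local problems need not be solved over all of $U$. It is enough to do about as well as the fixed control $u^*$. For this reason we shall need no information about the exact solutions of the subproblems.

**Theorem 3.3.** *Let $e\ge0$, and suppose that in every sweep*

$$\sum_i\Phi_i(w_i)\le\sum_i\Phi_i(u^*)+e.\tag{9}$$

*Then Algorithm 3.1 returns $u\in U$ with $J(u)-J(u^*)\le e+C\exp(-\ell^2)$.*

*Proof.* We may assume $\ell\ge C_0$. Fix an outer step and put $F(v)=\frac12\|v\|_h^2+\langle z,v\rangle$. A sweep adds $\ell^{-2}\sum\varphi_i(w_i-v)$ to $v$. By (8), the new iterate $v^+$ satisfies

$$F(v^+)\le F(v)+\ell^{-2}\sum_i\Phi_i(w_i),\qquad\text{and}\qquad\sum_i\Phi_i(u^*)\le F(u^*)-F(v).$$

Hence

$$F(v^+)-F(u^*)\le(1-\ell^{-2})\big(F(v)-F(u^*)\big)+\ell^{-2}e.$$

Since $F$ is uniformly bounded on $U$, the sweeps end with $F(v)\le F(u^*)+e'$, where $e'=e+C\exp(-\ell^2)$.

By the choice of $z$ we have $F'(u)=J'(u)$. The two inequalities in (7) therefore give

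$$F(u^*)-F(u)\le J(u^*)-J(u),\qquad J(u+\tau(v-u))\le J(u)+\tau\big(F(v)-F(u)\big).$$

The next outer iterate thus satisfies

$$J(u^+)-J(u^*)\le(1-\tau)\big(J(u)-J(u^*)\big)+\tau e'.$$

There are $\ell^2/\tau$ outer steps, which proves the claim. ∎

## 4 Discretization

We now carry out Algorithm 3.1 with lists. In the following statements, $A,B,\eta$ are arbitrary fixed positive numbers.

### 4.1 Numerical integration

We first approximate the roots of a polynomial by polynomials in its parameters. Multiple roots are allowed.

**Lemma 4.1.** *Let $Q(x,t)=\sum_jc_j(x)t^j$ have degree at most $D$ and bounded coefficients, and fix $R>0$. In $O(\varepsilon^{-\eta})$ operations one can compute a set $\mathcal G$ of polynomials in $x$, of bounded degree and with moderate coefficients, with the following property. If $x\in I^n$ and $\max_j|c_j(x)|\ge\varepsilon^B$, then every root $\xi\in[-R,R]$ of $Q(x,\cdot)$ satisfies $|\xi-G(x)|\le\varepsilon^A$ for some $G\in\mathcal G$.*

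*Proof.* We use induction on the degree in $t$. For degree zero there are no such roots. Let $\mathcal G'$ consist of $0$ and the sets obtained for $\partial_tQ$ and $\partial_t^2Q$ with the parameters $R+1$, $A+1$, $B+1$, $\eta/2$.

Fix $x$ and $\xi$, and write $Q(x,t)=\sum_{j\ge1}a_j(t-\xi)^j$. Then $\max|a_j|\ge c\varepsilon^B$. As in Smale's point estimates [22], let $\gamma$ be the largest number in $[0,1]$ such that

$$|a_j|\gamma^{j-1}\le|a_1|\qquad(j\ge2).$$

We claim that some $G\in\mathcal G'$ satisfies

$$|G(x)-\xi|\le C(\gamma+\varepsilon^{A+1}).\tag{10}$$

Suppose that $\partial_tQ$ and $\partial_t^2Q$ have no zero in $[\xi-s,\xi+s]$, where $0<s\le1$. Then $|\partial_tQ|$ is monotone there, and so is at most $|a_1|$ on one half of the interval. Equivalence of norms on polynomials gives $|a_j|s^{j-1}\le C_1|a_1|$ with $C_1\ge1$. Hence $s\le C_1\gamma$.

If $\gamma<1/(2C_1)$, one of the two derivatives therefore has a zero within $2C_1\gamma$ of $\xi$. For $\gamma=0$ this zero is $\xi$ itself. Moreover $|a_j|>|a_1|$ for some $j\ge2$, so both derivatives have a coefficient of modulus at least $\varepsilon^{B+1}$. The induction hypothesis gives (10). If $\gamma\ge1/(2C_1)$, then (10) holds with $G=0$.

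If $\gamma\le\varepsilon^{A+1}$, the polynomial $G$ is accurate enough. Otherwise $|a_1|\ge c\varepsilon^{D(A+1)+B}$. Put $\delta=\varepsilon^{\eta/5}$. Let $\Lambda$ consist of $0$ and the numbers $\pm(1+\delta)^j$ with modulus in $[\varepsilon^{B'},\varepsilon^{-1}]$. For a sufficiently large constant $B'$, there are $s_0,s_1\in\Lambda$ with

$$|G(x)+s_0-\xi|\le C\delta\gamma,\qquad|a_1/s_1-1|\le\delta .$$

For $|t-\xi|\le C\delta\gamma$ we have $Q(x,t)=a_1(t-\xi)(1+O(\delta))$. The iteration

$$t\mapsto t-Q(x,t)/s_1,$$

started at $G(x)+s_0$, thus reduces the error by a factor $O(\delta)$ per step. A bounded number of steps gives accuracy $\varepsilon^A$, and the result is a polynomial in $x$ of the required kind.

Let $\mathcal G$ contain $\mathcal G'$ and these results for all $G\in\mathcal G'$ and $s_0,s_1\in\Lambda$, $s_1\neq0$. The cost bound follows from $|\Lambda|=O(\ell/\delta)$. ∎

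**Lemma 4.2.** *Let $f$ be a list of length $M$ on $I^{n+m}$, and let $F(x)=\int_{I^m}f(x,t)\,dt$. In $O(M\varepsilon^{-\eta})$ operations one can compute a list $F^+$ such that*

$$F^+\ge F\ \text{ everywhere on } I^n,\qquad\|F^+-F\|_{L^2(I^n)}\le\varepsilon^A.$$

*Proof.* Integration preserves inequalities, and $A,\eta$ are arbitrary. It therefore suffices to treat $m=1$ and one atom $P1_X$. Let $W$ be a moderate bound for $|P|$ on the cube. Scale the nonzero polynomials $Q_j$ that define $X$ so that the largest coefficient of each has modulus one.

Let $Y$ be the set of $x$ for which all coefficients of some $Q_j(x,\cdot)$ have modulus less than $\varepsilon^B$. By (5), $|Y|\le C\varepsilon^{B/D}$. On $Y$ put $F^+=W$.

Apply Lemma 4.1 to all $Q_j$ with accuracy $\varepsilon^{A'}$, and add the constants $0,1$ to the union $\mathcal G$ of the resulting sets. For $x\notin Y$, let $0=t_0<\dots<t_k=1$ be the values $G(x)$, $G\in\mathcal G$, that lie in $I$. Put

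$$F^+(x)=W\varepsilon^{A'-1}+\sum_{j<k}1_X\Big(x,\frac{t_j+t_{j+1}}2\Big)\int_{t_j}^{t_{j+1}}P(x,t)\,dt .$$

The indicator at $t$ can differ from its value at the midpoint only if a root of a defining polynomial lies between the two points. In that case $t$ is within $\varepsilon^{A'}$ of an end of its subinterval. Only $O(1)$ subintervals contain roots. Hence $0\le F^+-F\le2W\varepsilon^{A'-1}$ outside $Y$. Large $A'$ and $B$ give the asserted accuracy.

Fix the signs of the polynomials $G-G'$ and $Q_j(x,(G+G')/2)$ for $G,G'\in\mathcal G$, and of those that define $Y$. Then $F^+$ is a single polynomial of bounded degree with moderate coefficients. Lemma 2.2 turns $F^+$ into a list at a cost $|\mathcal G|^{O(1)}$, with an exponent depending only on $n$. It remains to use Lemma 4.1 with a sufficiently small $\eta$. ∎

The one-sided bound lets us minimize an integral without being misled by the exceptional set.

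**Lemma 4.3.** *In the setting of Lemma 4.2, one can compute in $O(M^{c_n}\varepsilon^{-\eta})$ operations a point $p\in I^n$ such that*

$$F(p)\le\frac1{|\Pi|}\int_\Pi F+\varepsilon^A\qquad\text{for every measurable }\Pi\subset I^n\text{ with }|\Pi|\ge\varepsilon^B.$$

*Proof.* Compute $F^+$ with error at most $\varepsilon^{A+B}/4$. Write it as $\sum P_j1_{X_j}$, where the $X_j$ partition $I^n$. Let $t_\Pi$ be the mean of $F^+$ over $\Pi$, increased by $\varepsilon^A/4$. Both $\sup|F^+|$ and the number of pieces are moderate. By Markov's inequality, some set $X_j\cap\{P_j\le t_\Pi\}$ therefore has measure at least $\varepsilon^{B'}$, with $B'$ independent of $\Pi$.

This set contains a cube of side $\gamma=\varepsilon^{B'+1}$. To see this, erode it by a segment of length $\gamma$ in each coordinate direction in turn. Each erosion preserves bounded format. It removes measure $O(\gamma)$, because a line meets a set of bounded format in $O(1)$ intervals.

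Whether $X_j\cap\{P_j\le t\}$ contains such a cube, with lower corner in a given box, can be decided in $O(1)$ operations. By bisection, find a feasible pair $(j,t)$ with $t$ within $\varepsilon^A/4$ of the infimum of the feasible values. By subdivision, find a box of side at most $\gamma$ containing the lower corner of a corresponding cube. The upper corner $p$ of this box lies in that cube. Thus $F(p)\le F^+(p)\le t_\Pi+\varepsilon^A/4$ for every $\Pi$. ∎

### 4.2 Approximation of the solution operators

Call a function on $I^n$, possibly depending on $\varepsilon$, *tame* if it is moderately bounded and if, for all $A,\eta$, a list at $L^1$ distance at most $\varepsilon^A$ from it can be computed in $O(\varepsilon^{-\eta})$ operations. By truncating the list, one obtains the same statement in $L^2$.

**Lemma 4.4.** *Given atoms, the functions $a,b,\rho,g_0,g_1$ and their derivatives, and $1_\Omega$ are tame. Tameness is preserved by sums, products, truncation and integration over a variable. If $f$ is tame, then so are $e^{-f}$ when $f\ge0$, and $f^{-1/2}$ when $f\ge\varepsilon^D$.*

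*Proof.* For the smooth functions, use piecewise tensor interpolation of sufficiently high degree on $O(\varepsilon^{-\eta})$ cubes. For $1_\Omega$, use the positivity set of the interpolant of $\rho$, together with $|\{|\rho|\le t\}|\le Ct$. Sums and truncations are immediate. For products, first truncate the approximations at moderate bounds for the factors. Integrals are covered by Lemma 4.2.

On the relevant intervals, $e^{-t}$ and $t^{-1/2}$ have moderate Lipschitz constants. For any $\eta'>0$, they can be approximated uniformly to any fixed power of $\varepsilon$ by $O(\varepsilon^{-\eta'})$ Taylor polynomials of bounded degree. For $e^{-t}$ use a uniform mesh on $[0,\ell^2]$ and zero beyond it. For $t^{-1/2}$ use a geometric mesh. Each coefficient is obtained to sufficient accuracy in $\ell^{O(1)}$ operations.

Now truncate the approximation of $f$ to the relevant interval and write it with disjoint sets. Split these sets according to the mesh, and compose the polynomials. ∎

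Put $T=e^{-h^2L}$ and $N^{(j)}=\int_0^{h^2}t^je^{-tL}dt$ for $j=0,1$. Kernels are extended by zero to $I^{2d}$.

**Lemma 4.5.** *Let $k$ be the kernel of $T$, $N^{(0)}$ or $N^{(1)}$. In $O(\varepsilon^{-\eta})$ operations one can compute a list $\tilde k$ that vanishes for $|x-y|>h\ell$, such that both the $L^1$ norm of $k-\tilde k$ and its operator norm on $L^2$ are at most $\varepsilon^A$.*

*Proof.* We use Levi's parametrix method with a reflected term. For $x,y\in\Omega$ let

$$q_0=(x-y)\cdot a(y)^{-1}(x-y),\qquad q_1=q_0+4\nu(y)\rho(x)\rho(y),\qquad\nu=(a\nabla\rho\cdot\nabla\rho+\rho^2)^{-1},$$

$$Z(t,x,y)=(4\pi t)^{-d/2}(\det a(y))^{-1/2}\big(e^{-q_0/4t}-e^{-q_1/4t}\big).$$

Then $Z=0$ for $x\in\partial\Omega$. Put $R_0=|x-y|$ and $R_1=|x-y|+\rho(y)$. Since $\rho(y)^2\le2\rho(x)\rho(y)+C|x-y|^2$, we have $q_j\ge cR_j^2$. With derivatives taken in $x$,

$$\nabla q_j=O(R_j),\qquad a(x):\nabla^2q_j=2d+O(R_j),\qquad a(x)\nabla q_j\cdot\nabla q_j=4q_j+O(R_j^3).$$

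For $j=1$ the last relation follows by expanding its left side as

$$4q_0+16\nu\rho(y)\big(\rho(x)-\rho(y)\big)+16\nu\rho(y)^2+O(R_1^3).$$

For $\Gamma=t^{-d/2}e^{-q/4t}$ one computes

$$(\partial_t-a:\nabla^2)\Gamma=\Big(\frac{4q-a\nabla q\cdot\nabla q}{16t^2}+\frac{a:\nabla^2q-2d}{4t}\Big)\Gamma .$$

Consequently $E=(\partial_t+L_x)Z$ satisfies $|E|\le Ct^{-(d+1)/2}e^{-c|x-y|^2/t}$ for $t\le1$.

Use the Schur norm, the larger of $\sup_x\int|k|\,dy$ and $\sup_y\int|k|\,dx$. In this norm $\|Z(t)\|\le C$ and $\|E(t)\|\le Ct^{-1/2}$. Also $Z(t)f\to f$ in $L^2$ as $t\to0$, for $f\in C_c^\infty(\Omega)$. Duhamel's formula gives $Z=e^{-\cdot L}+e^{-\cdot L}*E$, where $*$ is convolution in time. Iteration yields

$$e^{-tL}=\sum_{j<m}(-1)^j(Z*E^{*j})(t)+O(t^{m/2}).$$

Because $t\le h^2$ and $h\asymp\varepsilon^\theta$, a fixed $m$ makes the remainder as small as required.

Next, set $Z(t)=E(t)=0$ for $t<t_0$, where $t_0<h^2$ is a high power of $\varepsilon$. This changes the resulting approximations of $T,N^{(0)},N^{(1)}$ by $O(t_0^{1/2})$ in the Schur norm. Their kernels are now formed by boundedly many operations from Lemma 4.4, and so are tame. Approximate them by lists in $L^2(I^{2d})$.

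Finally, multiply by the indicator of $|x-y|\le h\ell$. This increases neither the Schur norm errors nor the $L^2$ errors. By (4), the discarded part of $k$ has Schur norm $O(\exp(-c\ell^2))$. ∎

**Lemma 4.6.** *Let $f$ be a list of length $M$ with $\|f\|_{L^2(\Omega)}=O(1)$. Lists approximating $Sf$ and $(K-N_h)f-g$ to accuracy $\varepsilon^A$ in $L^2(\Omega)$ can be computed in*

$$O\big((M+h^{-d-2})\,h^{-d}\varepsilon^{-\eta}\big)$$

*operations. In the second list, only $O(\varepsilon^{-\eta})$ atoms meet each patch.*

*Proof.* (i) *Compression.* Suppose that a list $\tilde w$ is within $\varepsilon^{A'}$, in $L^2(\Omega)$, of a function $w$ with $\|w\|_{L^2}=O(1)$ and $|\partial^\beta w|\le C_\beta h^{-|\beta|-d}$. Take a grid of cubes $Q$ of side $\delta h$, where $\delta=\varepsilon^{\eta'}$ and $\eta'$ is small. On $Q\cap\Omega$, the function $w$ is within $C\delta^mh^{-d}$ of a Taylor polynomial of degree less than $m$ with moderate coefficients.

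On each cube minimize

$$\|\tilde w-P\|_{L^2(Q\cap\Omega)}^2+\varepsilon^{B'}|P|^2$$

over these degrees, where $|P|$ is the Euclidean norm of the coefficients. If first $m$ and then $B'$ are large, the resulting piecewise polynomial is within $3\varepsilon^{A'}$ of $w$. Its coefficients are $O(\varepsilon^{-B'/2})$, whatever the format of $\tilde w$.

The normal equations have a moderately bounded inverse. Their entries are available to any fixed power of $\varepsilon$ by Lemmas 4.2 and 4.4. The cost is $h^{-d}\varepsilon^{-O(\eta')}$ times the length of $\tilde w$.

(ii) *Time stepping.* We have

$$S-N^{(0)}=\sum_{j\ge1}T^jN^{(0)},\qquad S^2-N^{(1)}=\sum_{j\ge1}T^j\big(N^{(1)}+jh^2N^{(0)}\big).$$

Since $\|T\|\le\exp(-ch^2)$, the series can be cut off at $j=\ell^2h^{-2}$. Apply the kernels by Lemmas 4.5 and 4.2, and compress after every application of $T$. This is allowed by (4), and it prevents the format from growing with $j$. The accuracy of the kernels is chosen after the coefficient bound in (i).

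As $T$ is a contraction, the errors add, and a large $A'$ absorbs their accumulation. The first compression acts on $M\varepsilon^{-O(\eta')}$ atoms and each later one on $h^{-d}\varepsilon^{-O(\eta')}$ atoms. This gives the stated cost. Finally, $g=g_0+Sg_1$ is approximated in the same way, and can be compressed because it is smooth. ∎

### 4.3 Error and cost estimates

A *trial family* on the $i$th patch is a list $\sigma_i(p,x)$ on $I^n\times I^d$ with values in $[u_-,u_+]$. Its approximation error is

$$e_i=\inf_{\Pi\subset I^n,\ |\Pi|\ge\varepsilon^B}\ \frac1{|\Pi|}\int_\Pi\|u^*-\sigma_i(p,\cdot)\|_{L^1(\Omega_i)}\,dp .\tag{11}$$

This is a best approximation error in which the good parameters must occupy a set of at least polynomially small measure. The algorithm does not need to know that set.

**Theorem 4.7.** *Consider (2) with the smooth data of Section 2 and any $\alpha\in[0,1]$. Fix $\theta\in(0,1)$, $n$, $B$ and $\eta$, and let $h\asymp\varepsilon^\theta$. Suppose that trial families of length at most $M$ are given. Then a list $u\in U$ with*

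$$J(u)-J(u^*)\le\varepsilon+C\sum_ie_i$$

*can be computed in $O(h^{-2d-8}M^{c}\varepsilon^{-\eta})$ operations. The exponent $c$ depends only on $n$, and $C$ depends only on the data.*

*Proof.* Run Algorithm 3.1 with $w_i=\sigma_i(p_i,\cdot)$. Use the preceding lemmas with a small exponent $\eta'$ in place of $\eta$.

(i) *Selection of $p_i$.* In $\Phi_i(\sigma_i(p,\cdot))$ replace first $z$, and then $1_\Omega$ and the kernel of $N_h$, by lists. Since $v$ and $\sigma_i$ are bounded, the change can be made smaller than $\varepsilon^{d+2}$ for all $p$ simultaneously. The new functional is the integral over $I^{2d}$ of a list in $(p,x,y)$. Choose $p_i$ by Lemma 4.3 with $A=d+2$.

(ii) *Error.* The operators $N_h$ and $K-N_h$ are bounded on $L^\infty$, uniformly in $h$. By (6),

$$|\Phi_i(w)-\Phi_i(u^*)|\le C\|w-u^*\|_{L^1(\Omega_i)}\qquad(w\in U).$$

Hence (9) holds with $e=C\sum e_i+O(h^{-d}\varepsilon^{d+2})$. Theorem 3.3 gives the error estimate.

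(iii) *Cost.* The inner iterate is a convex combination of zero and at most $\ell^4$ functions $\sum_j\varphi_j\sigma_j(p_j,\cdot)$. The approximate kernel has range $h\ell$, so only $O(\ell^d)$ indices $j$ enter the $i$th functional. The list in (i) therefore has length $M^2\varepsilon^{-O(\eta')}$, with no power of $h^{-1}$. Its format does not grow during the iteration. One selection costs $M^{2c_n}\varepsilon^{-O(\eta')}$, and there are $O(\ell^7h^{-d-4})$ selections.

The outer iterate has length $O(M\ell^7h^{-d-4})$. By Lemma 4.6, each of the $O(\ell^3h^{-4})$ evaluations of $z$ costs $Mh^{-2d-4}\varepsilon^{-O(\eta')}$. The constants in the exponents $O(\eta')$ depend only on $n$ and $d$, so a small $\eta'$ completes the proof. ∎

The exponent of $h$ is independent of $n$. We may therefore first make $\theta$ small, and then use as many parameters per patch as accuracy requires.

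## 5 Applications

In both applications the parameters are the coefficients of a bounded number of polynomials. These range over $[-\varepsilon^{-D},\varepsilon^{-D}]$ for a large $D$, and are rescaled to $I^n$. If an approximation estimate survives all perturbations of the coefficients by some fixed power of $\varepsilon$, then it holds on a parameter set of measure at least $\varepsilon^B$ for some $B$. It can then be used in (11).

### 5.1 Bang-bang control

Let $u_\alpha$ be the optimal control of (1), and put $y_\alpha=Su_\alpha$ and $\lambda_\alpha=S(y_d-y_\alpha)$. We assume that

$$\text{for every }\kappa\in(0,1)\text{ there is }C_\kappa\text{ with}\quad|\{x\in\Omega:|\lambda_0(x)|\le t\}|\le C_\kappa t^\kappa\quad(t>0).\tag{12}$$

This is weaker than the customary condition with $\kappa=1$. For $d=2,3$ it holds, for example, if every critical point of $\lambda_0$ on its zero set in $\bar\Omega$ is nondegenerate. Indeed, the Morse lemma then bounds the measure by $Ct\log(1/t)$ for small $t$. Singular arcs are excluded by (12).

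**Theorem 5.1.** *Consider (1) with the smooth data of Section 2, and assume (12). For every $\eta>0$ there are $C,\varepsilon_0>0$ and an algorithm with the following property. Given $\alpha\in[0,1]$ and $0<\varepsilon\le\varepsilon_0$, it computes lists $u\in U$, $y$ and $\lambda$ such that*

$$J(u)-J(u_\alpha)+\|u-u_\alpha\|_{L^2(\Omega)}+\|y-y_\alpha\|_{L^2(\Omega)}+\|\lambda-\lambda_\alpha\|_{L^2(\Omega)}\le\varepsilon,$$

*using at most $C\varepsilon^{-\eta}$ operations. Neither $C$ nor $\varepsilon_0$ depends on $\alpha$.*

*Proof.* Write $J_\alpha$ for the objective and $[t]=\max(-1,\min(t,1))$. Then $u_\alpha=[\lambda_\alpha/\alpha]$ for $\alpha>0$, and $u_0=\operatorname{sign}\lambda_0$.

(i) *Stability of the control law.* We begin with a familiar growth estimate; compare [9, 24]. For $u\in U$ and $t>0$,

$$J_0(u)-J_0(u_0)\ge\int_\Omega|\lambda_0||u-u_0|\ge t\big(\|u-u_0\|_{L^1}-2C_\kappa t^\kappa\big).$$

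Optimizing in $t$ gives

$$J_0(u)-J_0(u_0)\ge c\|u-u_0\|_{L^1}^{1+1/\kappa}.\tag{13}$$

Optimality of $u_\alpha$ implies $J_0(u_\alpha)-J_0(u_0)\le\alpha\|u_\alpha-u_0\|_{L^1}$. Thus $\|u_\alpha-u_0\|_{L^1}\le C\alpha^\kappa$. For $d\le3$ the kernel of $S^2$ is bounded, by (4), and so $\|\lambda_\alpha-\lambda_0\|_{L^\infty}\le C\alpha^\kappa$.

If $\alpha>0$ and $\|w\|_{L^\infty}\le s$, it follows that

$$\big\|[(\lambda_\alpha+w)/\alpha]-u_\alpha\big\|_{L^1}\le\frac{3s}{\alpha+s}\,\big|\{|\lambda_\alpha|\le\alpha+s\}\big|\le Cs(\alpha+s)^{\kappa^2-1}\le C\alpha^{\kappa^2-1}s.\tag{14}$$

(ii) *Separation of scales.* Replacing $\alpha$ by $\max(\alpha,\varepsilon)$ changes the objective on $U$ by at most $\varepsilon/2$. In steps (ii)–(iv) we may therefore assume $\alpha\ge\varepsilon$.

Fix a small $\theta$, let $h\asymp\varepsilon^\theta$, and put $H=h^{1/2}$. Choose $\kappa$ with $1-\kappa^2\le\theta/4$. The right side of (14) is then at most $CH^{-1/2}s$. By (4), the kernel of $N_H$ is bounded by $CH^{4-d}\le CH$.

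Fix a patch with centre $x_i$. For an integer $k$, put

$$\delta=H^{1/k},\qquad R_j=3h\delta^{-j},\qquad B_j=\Omega\cap B(x_i,R_j)\qquad(0\le j\le k).$$

Then $\Omega_i\subset B_0$ and $R_k\asymp H$. For $j<k$ write $\lambda_\alpha=\psi_j-N_H(1_{B_{j+1}}u_\alpha)$, where

$$\psi_j=g-(K-N_H)u_\alpha-N_H\big(1_{\Omega\setminus B_{j+1}}u_\alpha\big).$$

By (4), the derivatives of $\psi_j$ of order $m$ are $O(R_{j+1}^{-m})$ on $\Omega\cap B(x_i,R_{j+1}/2)$. For the second term this uses $t\ge H^2$, and for the third it uses $|x-y|\ge R_{j+1}/2$. Hence there are polynomials $P_j$ of degree less than $m$, with moderate coefficients, such that

$$|P_j-\psi_j|\le C\delta^m\quad\text{on }B_j.\tag{15}$$

(iii) *The trial family.* For arbitrary polynomials $P_0,\dots,P_{k-1}$ of degree less than $m$, define

$$s_k=0,\qquad s_j=1_{B_j}\big[(P_j-N_Hs_{j+1})/\alpha\big]\quad(j=k-1,\dots,0).$$

Let $\Delta_j=\|s_j-1_{B_j}u_\alpha\|_{L^1}$. If (15) holds, then $P_j-N_Hs_{j+1}$ differs from $\lambda_\alpha$ on $B_j$ by at most $C(\delta^m+H\Delta_{j+1})$. By (14),

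$$\Delta_j\le C\big(H^{-1/2}\delta^m+H^{1/2}\Delta_{j+1}\big),\qquad\text{and so}\qquad\Delta_0\le C\big(H^{-1/2}\delta^m+H^{k/2}\big).$$

Choose first $k$ and then $m$ so that $\Delta_0\le\varepsilon^{d+2}$. This fixes the number $n$ of parameters. Since (15) tolerates perturbations of size $\delta^m$, the bound holds on a parameter set of measure at least $\varepsilon^B$ for a fixed $B$.

(iv) *Cost.* The kernel of $N_H$ is bounded, and hence tame by Lemma 4.5. By Lemma 4.4, $s_0$ is a tame function of $(p,x)$. Approximate it by a list $\sigma_i$ with values in $[-1,1]$ and $L^1$ error at most $\varepsilon^{B+d+2}$. Then $e_i\le2\varepsilon^{d+2}$.

The length of $\sigma_i$ can be taken to be $M=O(\varepsilon^{-\theta/c})$, with $c=c(n)$ from Theorem 4.7. That theorem gives $u\in U$ with

$$J_\alpha(u)-J_\alpha(u_\alpha)\le C\varepsilon\tag{16}$$

in $O(\varepsilon^{-(2d+10)\theta})$ operations. By the first remark in (ii), (16) also holds for the original value of $\alpha$.

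(v) *Error in the control.* If $\alpha\ge\varepsilon^{1/2}$, then (3) and (16) give $\|u-u_\alpha\|_{L^2}\le C\varepsilon^{1/4}$. Otherwise both $u$ and $u_\alpha$ minimize $J_0$ up to $C\varepsilon^{1/2}$. Then (13) with $\kappa=1/2$ gives $\|u-u_\alpha\|_{L^1}\le C\varepsilon^{1/6}$. In both cases $\|u-u_\alpha\|_{L^2}\le C\varepsilon^{1/12}$.

Two applications of Lemma 4.6 produce $y$ and $\lambda$ with the same accuracy, at a cost $\varepsilon^{-O(\theta)}$. Replace $\varepsilon$ by $\varepsilon^{13}$ and take $\theta$ sufficiently small. ∎

### 5.2 The planar obstacle problem

Let $d=2$ and $L=-\Delta$. Let $\psi\in C^\infty(I^2)$ satisfy, for some $c_0>0$,

$$\psi\le-c_0\ \text{ on }\partial\Omega,\qquad f:=-\Delta\psi\ge c_0\ \text{ on }\Omega\cap\{\psi\ge0\}.\tag{17}$$

Let $y^*$ minimize $\frac12\int|\nabla y|^2$ over all $y\in H^1_0(\Omega)$ with $y\ge\psi$. Since $y^*\ge0$, the contact set $\mathcal C=\{y^*=\psi\}$ lies in $\{\psi\ge0\}$, at a positive distance from $\partial\Omega$.

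The contact force is $u^*=-\Delta y^*=f1_{\mathcal C}$. It solves (2) with

$$r=1,\qquad\alpha=0,\qquad g=\psi,\qquad u_-=0,\qquad u_+\ge\|f\|_{L^\infty},$$

because $\langle J'(u^*),u-u^*\rangle=\langle y^*-\psi,u\rangle\ge0$ for $u\in U$. Here $J'(u^*)$ vanishes on all of $\mathcal C$, so no analogue of (12) is available.

We use the following classical facts [6, 11] about solutions of $\Delta W=f1_{\{W>0\}}$, $W\ge0$, with $f$ positive and Lipschitz.

* The Dirichlet problem on a disc with nonnegative $C^{1,1}$ data has an $H^2$ solution.
* Solutions are $C^{1,1}$ in the interior, with bounds in terms of $\sup W$ and the Lipschitz norm of $f$.
* The free boundary has measure zero.
* If $x_0$ is a free boundary point, then $\max_{\bar B(x_0,s)}W\ge\frac14s^2\inf f$.

Identify $\mathbb R^2$ with $\mathbb C$, and let $D_s$ be the open disc of radius $s$ about zero. The construction in the next lemma is the exponential transform of Gustafsson and Putinar [12]. We include a proof because we need bounds that are independent of the set $G$.

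**Lemma 5.2.** *Let $G\subset D_3$ be open. Let $q:D_3\to\mathbb C$ be Lipschitz, with $q=0$ outside $G$ and $\bar\partial q=1$ in $G$. Then there is a real analytic function $\Psi(z)=\sum c_{jk}z^j\bar z^k$ on $D_2$ with $|c_{jk}|\le C2^{-j-k}$ such that*

$$\Psi\le-|q|^2/36\ \text{ on }G\cap D_2,\qquad\Psi>0\ \text{ on }D_2\setminus\bar G .$$

*The constant $C$ depends only on $\|q\|_{W^{1,\infty}}$.*

*Proof.* For a bounded measurable set $X$ and $z\ne w$, put

$$E_X(z,w)=\exp\Big(-\frac1\pi\int_X\frac{dA(\zeta)}{(\zeta-z)(\bar\zeta-\bar w)}\Big).$$

The integrand has negative real part only in the disc with diameter $[z,w]$. The integral of its modulus over that disc is a finite constant, by scaling. Hence $|E_X|\le C$ for every $X$. Integration over circles gives

$$E_{B(z,s)}(z,w)=|z-w|^2/s^2\qquad(0<|z-w|<s).\tag{18}$$

For distinct $z,w\in D_2$ define

$$F(z,w)=E_G(z,w)\Big(1-\frac{q(z)}{\bar z-\bar w}\Big)\Big(1+\frac{\overline{q(w)}}{z-w}\Big).$$

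Away from $w$, the function $E_G(\cdot,w)$ is locally in $W^{1,p}$ for all finite $p$, and $\partial_{\bar z}E_G=1_GE_G/(\bar z-\bar w)$. Also $\bar\partial q=1_G$ almost everywhere. Therefore

$$\partial_{\bar z}\Big[E_G\Big(1-\frac q{\bar z-\bar w}\Big)\Big]=\frac{E_G\,q\,(1-1_G)}{(\bar z-\bar w)^2}=0 .$$

So $F$ is holomorphic in $z\ne w$. Since $F(w,z)=\overline{F(z,w)}$, it is antiholomorphic in $w\ne z$.

Let $s=\operatorname{dist}(z,\mathbb C\setminus G)$. For $z\in D_2$ we have $|q(z)|\le Cs$, and likewise $|q(w)|\le C(s+|z-w|)$. Thus

$$|F(z,w)|\le C|E_G(z,w)|\big(1+s/|z-w|\big)^2 .$$

This is bounded if $|z-w|\ge s$. If $|z-w|<s$, it is bounded by (18) and the factorization $E_G=E_{B(z,s)}E_{G\setminus B(z,s)}$.

The singularity at $z=w$ is therefore removable. Cauchy's formula in $z$, on circles enclosing both points, shows that the extension is jointly holomorphic in $(z,\bar w)$. Put $\Psi(z)=F(z,z)$. This function is real, and Cauchy's estimates bound its coefficients.

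Outside $\bar G$ we have $\Psi(z)=\exp(-\frac1\pi\int_G|\zeta-z|^{-2}dA)>0$. For $z\in G$, (18) gives

$$\Psi(z)=-\frac{|q(z)|^2}{s^2}\exp\Big(-\frac1\pi\int_{G\setminus B(z,s)}\frac{dA}{|\zeta-z|^2}\Big).$$

The exponential is at least $(s/6)^2$, because $G\subset B(z,6)$. ∎

**Lemma 5.3.** *Assume (17), fix $\theta\in(0,1)$ and $A>0$, and let $h\asymp\varepsilon^\theta$. There is a constant $A'$ with the following property. For each patch there is a polynomial $P$, of bounded degree and with moderate coefficients, such that*

$$\big|\Omega_i\cap(\mathcal C\,\triangle\,\{\tilde P>0\})\big|\le\varepsilon^A\qquad\text{whenever}\quad\|\tilde P-P\|_{L^\infty(\Omega_i)}\le\varepsilon^{A'}.$$

*Proof.* If the patch does not meet $\partial\mathcal C$, take $P=1$ or $P=-1$. Otherwise choose $x_0\in\partial\mathcal C$ in the patch, put $R=h^{1/2}$, and define on $D_4$

$$V(z)=\frac{4\,(y^*-\psi)(x_0+Rz)}{R^2f(x_0)},\qquad f_R(z)=\frac{4f(x_0+Rz)}{f(x_0)} .$$

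Then $V$ is bounded in $C^{1,1}$, $V(0)=0$, and $\Delta V=f_R1_{\{V>0\}}$. The rescaled patch lies in $D_{CR}$.

(i) *A polynomial right-hand side.* Let $\hat f$ be the Taylor polynomial of $f_R$ of degree less than $m$. Then $|f_R-\hat f|\le CR^m$, and $f_R,\hat f\ge2$ for small $\varepsilon$. Let $W\ge0$ solve $\Delta W=\hat f1_{\{W>0\}}$ in $D_4$ with $W=V$ on $\partial D_4$.

We apply the usual $L^1$ stability argument [19]. Approximating the sign by smooth increasing odd functions gives $\int\operatorname{sign}(V-W)\Delta(V-W)\le0$. The integrand is at least $2$ where exactly one of $V,W$ is positive, and at least $-|f_R-\hat f|$ elsewhere. Hence

$$\big|\{V>0\}\,\triangle\,\{W>0\}\big|\le CR^m.\tag{19}$$

Fix $m$ so that the right side is at most $\varepsilon^A/2$. It also follows that

$$\|V-W\|_{L^\infty}\le C\|\Delta(V-W)\|_{L^2}\le CR^{m/2}.$$

Since $V(0)=0$ and $\max_{\bar D_1}V\ge1/2$, there is $z_1\in\bar D_1$ with $|\nabla W(z_1)|\ge1/4$. In particular $W(z_1)>0$.

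(ii) *A Schwarz function.* Let $G=D_3\cap\{W>0\}$. Write $\hat f$ as a polynomial $\hat f(z,\bar z)$, and put $Q(z,w)=\frac14\int_0^w\hat f(z,s)\,ds$. The coefficients of $Q(z,w)-w$ are $O(R)$. The function

$$\phi(z)=Q(z,\bar z)-\partial W(z)$$

is uniformly bounded in $W^{1,\infty}(D_3)$. It is holomorphic in $G$, since $4\bar\partial\partial W=\hat f$ there.

For small $R$, the contraction principle gives a unique solution $w(z)$ of $Q(z,w)=\phi(z)$ in the disc $|w|\le\sup|\phi|+4$. By the implicit function theorem, $w$ is uniformly Lipschitz, and holomorphic in $G$. Outside $G$ we have $\nabla W=0$, and so $w(z)=\bar z$.

Thus $q=\bar z-w(z)$ satisfies the hypotheses of Lemma 5.2. Moreover $|q|\ge\frac12|\partial W|$, because $\partial W=Q(z,\bar z)-Q(z,w(z))$.

(iii) *Truncation.* Let $\Psi$ be given by Lemma 5.2. Up to a null set, $\{W=0\}\cap D_2=\{\Psi>0\}$. Also $|\Psi(z_1)|\ge c>0$. By the geometric decay of the coefficients, one of them, of total degree at most a constant $m_0\ge1$, is bounded away from zero.

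Hence some directional derivative of $\Psi$, of order at most $m_0$ and possibly zero, is bounded away from zero at the origin. For small $R$ the same holds on $D_{CR}$. The one-dimensional sublevel estimate and Fubini's theorem give, for small $t$,

$$|\{|\Psi|\le t\}\cap D_{CR}|\le Ct^{1/m_0}.\tag{20}$$

Put $A'=m_0(A+1)$. Since $R\asymp\varepsilon^{\theta/2}$, a Taylor polynomial of $\Psi$ of bounded degree has error at most $\varepsilon^{A'}$ on $D_{CR}$. Let $P$ be this polynomial in the original coordinates. Its coefficients are moderate. The signs of $\tilde P$ and $\Psi$ can differ only where $|\Psi|\le2\varepsilon^{A'}$. The claim follows from (19) and (20). ∎

**Theorem 5.4.** *Let $\Omega\subset\mathbb R^2$ be as in Section 2, let $L=-\Delta$, and let the smooth obstacle $\psi$ satisfy (17). For every $\eta>0$ and all sufficiently small $\varepsilon$, one can compute in $O(\varepsilon^{-\eta})$ operations lists $u\ge0$ and $y$ such that*

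$$J(u)-J(u^*)+\|Su-y^*\|_{H^1(\Omega)}+\|y-y^*\|_{L^2(\Omega)}\le\varepsilon .$$

*The constants depend on $\psi$ only through $c_0$ and bounds for $\psi$ and its derivatives.*

*Proof.* On every patch use the family

$$\sigma_i=\max\big(0,\min(P_1,u_+)\big)\,1_{\{P_2>0\}},$$

with the coefficients of two polynomials $P_1,P_2$ of bounded degree as parameters. This is a list of bounded length in $(p,x)$.

Take $P_1$ near a Taylor polynomial of $f$ of sufficiently high degree. Take $P_2$ near the polynomial of Lemma 5.3, with $A=4$. This shows that $e_i\le C\varepsilon^4$ for a suitable $B$. Theorem 4.7 now gives $J(u)-J(u^*)\le C\varepsilon$ in $O(\varepsilon^{-13\theta})$ operations.

By (3), $\|\nabla(Su-y^*)\|_{L^2}^2\le C\varepsilon$, and Lemma 4.6 provides $y$. Replace $\varepsilon$ by $\varepsilon^3$ and take $\theta$ sufficiently small. All estimates used depend on $\psi$ only through the stated quantities. ∎

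## Conclusion

With smooth data, a jump of the optimal control across an unknown and possibly singular set need not limit the attainable order, even when the cost of integration and of the nonlinear iteration is counted. Theorem 4.7 reduces the computation, for every $\alpha\in[0,1]$, to a question of local approximation. We have answered that question for $L^2$ tracking under the measure condition (12), and for the planar obstacle problem under the data condition (17). It remains open here for $L^2$ tracking without (12), in particular with singular arcs, and for obstacle problems with degenerate obstacles or singular free boundaries in three dimensions.

## References

[1] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[2] G. Binyamini and D. Novikov. Complex cellular structures. *Ann. of Math.*, 190:145–248, 2019.

[3] K. Bredies, D.A. Lorenz, and P. Maass. A generalized conditional gradient method and its connection to an iterative shrinkage method. *Comput. Optim. Appl.*, 42:173–193, 2009.

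[4] F. Brezzi, W.W. Hager, and P.-A. Raviart. Error estimates for the finite element solution of variational inequalities. Part I. *Numer. Math.*, 28:431–443, 1977.

[5] Yu.A. Brudnyi and M.I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7:345–356, 1973.

[6] L.A. Caffarelli. The obstacle problem revisited. *J. Fourier Anal. Appl.*, 4:383–402, 1998.

[7] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12:981–1015, 1999.

[8] B. Chazelle, H. Edelsbrunner, L.J. Guibas, and M. Sharir. A singly exponential stratification scheme for real semi-algebraic varieties and its applications. *Theoret. Comput. Sci.*, 84:77–105, 1991.

[9] K. Deckelnick and M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.*, 51:931–939, 2012.

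[10] S.D. Eidelman and S.D. Ivasishen. Investigation of the Green matrix for a homogeneous parabolic boundary value problem. *Trans. Moscow Math. Soc.*, 23:179–242, 1970.

[11] A. Friedman. *Variational Principles and Free-Boundary Problems*. Wiley, 1982.

[12] B. Gustafsson and M. Putinar. An exponential transform and regularity of free boundaries in two dimensions. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, 26:507–543, 1998.

[13] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30, 2005.

[14] L.K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20:608–613, 1992.

[15] J.M. Melenk and I. Babuška. The partition of unity finite element method: basic theory and applications. *Comput. Methods Appl. Mech. Engrg.*, 139:289–314, 1996.

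[16] I.P.A. Papadopoulos. Hierarchical proximal Galerkin: a fast $hp$-FEM solver for variational problems with pointwise inequality constraints. arXiv:2412.13733, 2024.

[17] I.P.A. Papadopoulos and P.D. Brubeck. Preconditioning proximal Galerkin: mesh and degree robust solvers for variational inequalities. arXiv:2610.13591, 2026.

[18] J. Park. Additive Schwarz methods for fourth-order variational inequalities. arXiv:2301.07260, 2023.

[19] J.-F. Rodrigues. *Obstacle Problems in Mathematical Physics*. North-Holland, 1987.

[20] M. Sakai. Regularity of a boundary having a Schwarz function. *Acta Math.*, 166:263–297, 1991.

[21] D.G. Schaeffer. Some examples of singularities in a free boundary. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, 4:133–144, 1977.

[22] S. Smale. Newton's method estimates from data at one point. In *The Merging of Disciplines*, pages 185–196. Springer, 1986.

[23] X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. *Numer. Math.*, 93:755–786, 2003.

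[24] G. Wachsmuth and D. Wachsmuth. Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM Control Optim. Calc. Var.*, 17:858–886, 2011.

[25] D. Wachsmuth and J.-E. Wurst. Exponential convergence of $hp$-finite element discretization of optimal boundary control problems with elliptic partial differential equations. *SIAM J. Control Optim.*, 54:2526–2552, 2016.

[26] M. Weiser, T. Gänzler, and A. Schiela. A control reduced primal interior point method for a class of control constrained optimal control problems. *Comput. Optim. Appl.*, 41:127–145, 2008.

[27] Y. Yomdin. Smooth parametrizations in dynamics, analysis, diophantine and computational geometry. arXiv:1406.1719, 2014.
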